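# Smoothness-Free Inference of Relational Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence given a continuous variable cannot be tested from i.i.d. data without regularity assumptions: a test that always controls Type I error has only trivial power. This work asks whether the same holds for relational data, and shows that overlapping neighborhoods change the answer. We test whether a node's outcome is independent of its neighbors' attributes given its own confounder, which may be dependent between adjacent nodes. Our test is valid in finite samples for arbitrary measurable mechanisms. On networks with enough paths outside short cycles, it is consistent against every alternative satisfying an overlap condition. The detection boundary is $n^{-1/4}$ instead of $n^{-1/2}$. For regular networks of large girth and independent covariates, we find the exact limiting power envelope and one test that attains it in every direction.

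## 1 Introduction

Relational dependence is dependence involving a relational variable, such as the set of attributes of a person's friends. Ahsan et al. (2022) test its conditional form by removing the confounder with a kernel regression. The Type I error of such a test depends on the accuracy of that regression. The following example shows the difficulty.

**Example 1.** *Maya's smoking is associated with that of her friends. Both may depend on her income in an unknown way. Does any association remain once her income is held fixed?*

For i.i.d. observations this question cannot be answered without restrictions, because the low-order digits of income could encode everything else (Shah and Peters, 2020). One might expect dependence between observations to make matters worse.

Now suppose that Maya and Noor share one friend and are otherwise far apart, and set that friend's record aside. If smoking responds only to one's own income, Maya's side of the data is independent of Noor's, however irregular the response. If both women respond to their friends by the same rule, the shared friend is a common cause of the two sides. A conditional question has become a marginal one.

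We develop this observation into 1) an exactly valid and consistent test that uses no regression, 2) its detection boundary, with a matching lower bound for all valid tests, 3) an asymptotically most powerful test that does not need to know the alternative, and 4) three impossibility results that mark the limits of the approach.

## 2 Related Work

Shah and Peters (2020) prove that, for i.i.d. data with densities, a conditional independence test of level $\alpha$ has power at most $\alpha$ against every alternative. Boeken et al. (2026) and Sutherland (2026) study the limits of weaker notions of testability. Positive results typically assume smoothness (Neykov et al., 2021; Chen et al., 2026) or an approximately known conditional distribution (Berrett et al., 2020). Kernel tests for networks (Flaxman et al., 2016; Lee and Honavar, 2017; Ahsan et al., 2022) give no level guarantee over arbitrary mechanisms.

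It is well known that shared neighbors are informative. Maier et al. (2013) and Arbour et al. (2016) use relational structure to orient dependencies. Graham (2008) and Bramoullé et al. (2009) identify linear peer effects from excess variance and from intransitive triads. Closest to our setting, Wu and Bhattacharya (2025) separate contagion from latent edge-level confounding using second-order neighbors. Their tests assume parametric models and faithfulness, and we assume neither. Like them, we treat the graph as fixed and use well-separated nodes, following Besag (1974). Unrestricted latent homophily (Shalizi and Thomas, 2011) is outside our model.

Our proofs borrow three devices: hiding data in a continuous variable (Shah and Peters, 2020; Neykov et al., 2021), identifying a likelihood ratio by matching its second moment (Janson, 1995), and estimating a score on a small subsample (Bickel, 1982).

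## 3 Problem Definition

Let $G$ be a known undirected graph with $n$ nodes and degrees between $1$ and a constant $\Delta$. Node $v$ has neighbors $N(v)$ and Euclidean attributes $Z_v,X_v,Y_v$. The relational variable $\sigma_X(v)$ is the multiset $\{X_u:u\in N(v)\}$. We write multisets as sorted vectors. We observe the attributes once and make the following assumptions.

**A1.** Ordered pairs of adjacent nodes carry i.i.d. latent variables $\eta_{vu}$. Given these, the $Z_v$ are independent, with $Z_v\sim q(\cdot\mid\{(\eta_{vu},\eta_{uv}):u\in N(v)\})$.

**A2.** Given $(\eta,Z)$, the $X_v\sim g(\cdot\mid Z_v,\sigma_Z(v))$ are independent. Given $(\eta,Z,X)$, the $Y_v\sim f(\cdot\mid Z_v,\sigma_X(v))$ are independent.

The mechanisms $q,g,f$ are unknown, measurable and shared by all nodes. A1 allows i.i.d. confounders as well as confounders that are similar between friends. The model contains Cases 2 and 4 of Ahsan et al. (2022).

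**Definition 1 (Valid Test).** The null $H_0$ consists of all laws satisfying A1, A2 and $\sigma_X(v)\perp Y_v\mid Z_v$ for every $v$. Fix $\alpha\in(0,1/2)$. A test is *valid* if it rejects with probability at most $\alpha$ under every law in $H_0$.

These assumptions alone do not make testing possible. On a perfect matching, the triples $(\sigma_X(v),Y_v,Z_v)$ can be i.i.d. with any law, and the theorem of Shah and Peters applies. We use one more assumption for power, but never for validity.

**A3 (Overlap).** There are a probability measure $\lambda$, a function $c(x)>0$ and a constant $C$ such that, given $(Z_s,X_s)_{s\ne u}$, each $X_u$ has a $\lambda$-density between $c(x)$ and $C$.

A3 holds if the pairs $(Z_v,X_v)$ are i.i.d., even when $X=Z$. It also holds if $X_v$ is a bounded function of $(Z_v,\sigma_Z(v))$ plus standard Gaussian noise.

## 4 Relational Independence Tests

We first reduce conditional independence to marginal independence and build a test from the reduction. We then find its detection boundary and an optimal test. Proofs are in the Appendix.

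### 4.1 Wedge Representations

A *wedge* is a path $(v,u,v')$, with center $u$ and ends $v,v'$. Its *branch* at $v$ is

$$B=(A,Y_v),\qquad A=\big(Z_v,\{X_s:s\in N(v)\setminus\{u\}\}\big).$$

The *footprint* $F$ of this branch consists of $v$, the nodes of $N(v)\setminus\{u\}$, and the neighbors of those nodes. Define $A',B',F'$ in the same way at $v'$.

**Definition 2 (Open Wedge).** A wedge is *open of degree $d$* if both ends have degree $d$ and $F,F'$ are at distance at least 2.

The distance condition holds whenever neither edge of the wedge lies on a cycle of length at most 7.

**Lemma 1.** *Consider an open wedge under A1 and A2. Under $H_0$, we have $B\perp B'$. Conversely, under A3, $B\perp B'$ implies $\sigma_X(v)\perp Y_v\mid Z_v$.*

### 4.2 Consistency of the Wedge Test

The *type* of a wedge is the subgraph induced on the nodes within distance 2 of its ends, with the wedge marked and each node labeled by its degree in $G$. The type determines the law of $(B,B')$. Two collections of wedges use disjoint sources of randomness if all centers in one are at distance at least 8 from all centers in the other.

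Choose $m\ge2$ open wedges of degree $d$ and of one type, with centers pairwise at distance at least 8. Since degrees are bounded, a greedy choice from the most frequent type retains a constant fraction of the open wedges of degree $d$. Their branch pairs are i.i.d.

Let $K_B,K_{B'}$ be the Gram matrices of the branches under a fixed Gaussian kernel, and let $H$ be the centering matrix. The *wedge test* permutes the branches $B'$ to calibrate the HSIC statistic $m^{-2}\operatorname{trace}(K_BHK_{B'}H)$ of Gretton et al. (2005).

**Theorem 1.** *The wedge test is valid on every network. Fix mechanisms satisfying A1–A3 for which conditional independence fails at nodes of degree $d$. Then its power tends to 1 as the number of open wedges of degree $d$ tends to infinity.*

A Bonferroni correction over $d\le\Delta$ covers all degrees at once.

### 4.3 The Detection Boundary

To measure the cost of dropping smoothness, let $Q_\delta$, for $0\le\delta\le1$, be the law with outcome mechanism

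$$f_\delta(dy\mid z,\mathbf x)=f_0(dy\mid z)\,\big(1+\delta\,\psi(y,z,\mathbf x)\big).$$

Here $\mathbf x$ is a multiset, $|\psi|\le1$, and $\int\psi(y,z,\mathbf x)f_0(dy\mid z)=0$. We call $\psi$ a *direction* if conditional independence fails at nodes of degree $d$ whenever $\delta>0$.

**Definition 3 (Basic Design).** A design is *basic* if the pairs $(Z_v,X_v)$ are i.i.d., $Z_v$ has a density on $[0,1]$, and $X,Y$ take finitely many values. We write $\pi>0$ for the law of $X_v$.

**Theorem 2.**

*(a) Assume A1–A3, and let the number of open wedges of degree $d$ be of order $n$. In every direction, the power of the wedge test against $Q_{\delta_n}$ tends to 1 if $n\delta_n^4\to\infty$.*

*(b) In a basic design on any network, every valid test has power at most*

$$\alpha+\sqrt{e^{C_1n\delta^4}-1}$$

*against $Q_\delta$ for $\delta\le1/C_1$. The constant $C_1$ depends only on $\Delta$ and $\min_x\pi(x)$.*

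For comparison, an analyst who knows $f_0$ and $\psi$ can detect $\delta\gg n^{-1/2}$ with the score $\sum_v\psi(Y_v,Z_v,\sigma_X(v))$.

### 4.4 An Asymptotically Most Powerful Test

Consider a basic design on a $d$-regular network. For a branch $b=(z,\mathbf x,y)$, write $\psi(b,x)=\psi(y,z,\mathbf x\cup\{x\})$. Define a vector $\phi(b)$ and a matrix $\Sigma$ by

$$\phi_x(b)=\sqrt{\pi(x)}\Big(\psi(b,x)-\sum_{x'}\pi(x')\psi(b,x')\Big),\qquad \Sigma=E_0\big[\phi(B)\phi(B)^\top\big],\tag{1}$$

where $E_0$ is expectation under $Q_0$. Every direction has $\Sigma\neq0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Let $G_n$ be $d$-regular with $d\ge2$ and girth at least 8. Let $\delta_n=hn^{-1/4}$ with $h>0$, and put*

$$\beta=h^2\binom d2^{1/2}\|\Sigma\|_F .$$

*(a) For every sequence of valid tests, the upper limit of the power against $Q_{\delta_n}$ is at most $\Phi(\beta-z_\alpha)$.*

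*(b) One sequence of valid tests attains this limit for every basic design, every $f_0$, every direction $\psi$ and every $h$.*

Part (b) is possible because the direction can be learned long before the null can be refuted. For large $n$, the test is as follows.

1. Reserve $\lceil n^{3/4}\rceil$ training nodes, pairwise at distance at least 3. Cut $[0,1]$ into $k=\lceil\log n\rceil$ equal cells, and let $J_v$ record $Y_v$ and the cell of $Z_v$. Let $\hat p$ be the empirical law of $(J_v,\sigma_X(v))$ on these nodes, and $\hat\pi$ that of their neighbors' attributes.
2. Set $\hat\ell(j,\mathbf x)=\hat p(j,\mathbf x)/(\hat p(j)\hat p(\mathbf x))$ if $\hat p(j)\ge k^{-2}$ and $\hat p(\mathbf x)>0$. Otherwise set $\hat\ell=1$. Obtain $\hat\phi$ from (1) using $\hat\ell,\hat\pi$ in place of $\psi,\pi$. Unless it vanishes, rescale it to have $\sup_b\|\hat\phi(b)\|=1$.
3. Let $\mathcal W$ contain the unordered wedges whose centers are at distance at least 8 from all training nodes. Let $\bar\phi$ be the average of $\hat\phi$ over their $2|\mathcal W|$ branches. Write $w\approx w'$ if the centers are within distance 7, and compute
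$$D_w=\langle\hat\phi(B_w)-\bar\phi,\ \hat\phi(B'_w)-\bar\phi\rangle,\qquad S=\sum_{w}D_w,\qquad \hat V=\sum_{w\approx w'}D_wD_{w'}.$$
4. If $S>z_\alpha\max(\hat V,n^{0.9})^{1/2}$, reject with probability $\alpha/(\alpha+C_2n^{-0.1})$. The constant $C_2=C_2(d,\alpha)$ comes from Appendix A.6.

For an example, let $X$ and $Y$ be fair signs under $Q_0$, and let $\psi=y\,r(\mathbf x)$. Then $\|\Sigma\|_F=E\operatorname{Var}_{x_1}(r)$, the influence of one friend. This equals $\operatorname{Var}(r)/d$ when $r$ is the mean and $\operatorname{Var}(r)$ when $r$ is the product. At equal explained variance, the product rule is therefore the easier one to detect, although it is uncorrelated with every neighborhood average of features.

## 5 Three Cases Where Testing Fails

The next theorem changes the range of the confounder, the cycles of the network, and the position of the relational variable. In all its alternatives, $Z$ is i.i.d. uniform on $[0,1]$ and $X,Y$ take finitely many values.

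**Theorem 4.**

*(a) Enlarge A1 so that $Z_v$ may also depend on i.i.d. latent variables attached to $v$ and its neighbors. Then, on every network, no valid test has power above $\alpha$ against any basic design.*

*(b) Suppose all degrees are odd and any two nodes have an even number of common neighbors, as in a union of three-dimensional cubes. Let $X$ be i.i.d. fair bits independent of $Z$. Let $Y_v=\varepsilon_v+\sum_{u\in N(v)}X_u \bmod 2$, with independent, identically distributed noise bits $\varepsilon_v$. No valid test has power above $\alpha$ against this law.*

*(c) Suppose instead that, given $Z$, the pairs $(X_v,Y_v)$ are drawn independently by a shared mechanism from $\sigma_Z(v)$. Some level-$\alpha$ test of $X_v\perp Y_v\mid\sigma_Z(v)$ has power above $\alpha$ against some alternative if and only if two nodes have the same neighbors.*

The confounders in (a) are independent beyond distance 2, so weak dependence cannot replace A1. Part (c) concerns Case 3 of Ahsan et al. (2022). On the networks of Theorem 3, their Case 2 is thus testable without smoothness and their Case 3 is not.

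## 6 Conclusion

Shared neighbors can replace smoothness in conditional independence testing. The cost is a detection boundary of $n^{-1/4}$, and on regular networks of large girth there is no further asymptotic cost for not knowing how neighbors are aggregated. We have not tuned the tests for small samples. The exact envelope beyond basic designs remains open, as does a full description of the networks with short cycles on which every alternative is detectable.

## A Proofs

We use three published facts.

- **HSIC.** With Gaussian kernels on Euclidean spaces, the cross-covariance operator vanishes exactly under independence (Szabó and Sriperumbudur, 2018).
- **Bounded differences.** Let $U$ be a centered function of $n$ independent variables, each of which can change $U$ by at most $b$. Then $Ee^{tU}\le e^{nb^2t^2/8}$ (McDiarmid, 1989).
- **Normal approximation.** Consider $O(n)$ uniformly bounded variables with a dependency graph of bounded degree. If their sum has variance $V$, its standardization is within $O(nV^{-3/2})$ of $N(0,1)$ in Kolmogorov distance (Rinott, 1994).

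### A.1 Proof of Lemma 1

The variable $A$ is a function of noise at nodes of $F$ and of latent variables on edges touching $F$. These are disjoint from the corresponding sources for $A'$, so $A\perp A'$.

Under $H_0$, the distribution $f(\cdot\mid Z_v,\sigma_X(v))$ is almost surely a function of $Z_v$, and likewise at $v'$. The two outcomes are then drawn independently from $A$ and $A'$ respectively. Hence $B\perp B'$.

For the converse, both $Z_v$ and $Z_{v'}$ have a law $P_d$ determined by their degree. Apply A3 to one neighbor at a time. This shows that, before sorting, the laws of $A$ and $A'$ are both equivalent to $P_d\otimes\lambda^{d-1}$. Neither variable contains an attribute of $u$. So $X_u$ has a conditional density $p=p(\cdot\mid A,A')$ between $c$ and $C$.

Fix a bounded measurable function $t$. For $a=(z,\mathbf x)$, put $\theta_a(x)=\int t(y)f(dy\mid z,\mathbf x\cup\{x\})$. If $B\perp B'$, then almost surely

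$$0=\operatorname{Cov}\big(t(Y_v),t(Y_{v'})\mid A,A'\big)=\operatorname{Cov}_p(\theta_A,\theta_{A'}).\tag{2}$$

Suppose $\theta_A$ is a nonconstant element of $L^2(\lambda)$ with positive probability. This space is separable, so the support of the law of $\theta_A$ contains a nonconstant $\theta$. Set

$$s_0^2=\inf_{b\in\mathbb R}\int(\theta-b)^2c\,d\lambda>0.$$

Since $A,A'$ are independent with equivalent laws, there is positive probability that both $\theta_A$ and $\theta_{A'}$ lie within $s_0/(3\sqrt C)$ of $\theta$. On this event, $\theta$ has standard deviation $s\ge s_0$ under $p$, and both differences from $\theta$ have standard deviation at most $s/3$. Therefore

$$\operatorname{Cov}_p(\theta_A,\theta_{A'})\ge s^2\big(1-\tfrac23-\tfrac19\big)>0,$$

which contradicts (2).

Thus $\int t(y)f(dy\mid z,\{x_1,\dots,x_d\})$ is unchanged, $P_d\otimes\lambda^d$-almost everywhere, by averaging over $x_d$. By symmetry it is unchanged by averaging over each $x_j$, so it is a function of $z$. By A3 this holds almost surely at node $v$. Since $t$ was arbitrary, conditional independence follows. ∎

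### A.2 Proof of Theorems 1 and 2(a)

Under $H_0$, the branch pairs are i.i.d. with independent components. The permutation test is therefore valid.

Let $\mathcal C$ and $\hat{\mathcal C}$ be the population and empirical cross-covariance operators, with the Hilbert–Schmidt norm. The statistic is $\|\hat{\mathcal C}\|^2$. The operator $\hat{\mathcal C}$ is built from three empirical means of unit vectors, which gives $E\|\hat{\mathcal C}-\mathcal C\|\le3/\sqrt m$.

The average of the statistic over permutations is

$$\frac{\operatorname{trace}(HK_B)\operatorname{trace}(HK_{B'})}{m^2(m-1)}\le\frac2m.$$

By Markov's inequality, the test rejects whenever $\|\hat{\mathcal C}\|^2\ge2/(\alpha m)$. Applying the inequality again bounds the Type II error by

$$\frac{3}{\sqrt m\,\|\mathcal C\|-\sqrt{2/\alpha}}\tag{3}$$

whenever the denominator is positive. Under the alternative, Lemma 1 gives $\mathcal C\ne0$ for each of the finitely many types. This proves Theorem 1.

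Under $Q_\delta$, the joint law of $(B,B')$ is quadratic in $\delta$ and each marginal is affine. Since $\mathcal C=0$ at $\delta=0$, we have $\mathcal C=\delta\mathcal C_1+\delta^2\mathcal C_2$. By Lemma 1, the continuous function $\|\mathcal C\|/\delta^2=\|\mathcal C_1/\delta+\mathcal C_2\|$ is positive on $(0,1]$. Its limit at zero is infinite if $\mathcal C_1\ne0$, and is $\|\mathcal C_2\|>0$ otherwise. It is therefore bounded away from zero, and (3) proves Theorem 2(a). ∎

### A.3 Hiding Labels in the Confounder

Suppose $Z$ has a joint density on $[0,1]^n$, and each node has a random label $M_v$ from a set of size $l$. Cut $[0,1]$ into $k$ equal cells and each cell into $l$ equal pieces. A *codebook* assigns the labels bijectively to the pieces of each cell. Draw $Z'_v$ uniformly from the piece labeled $M_v$ in the cell of $Z_v$, independently across nodes. Given the codebook, $M_v$ is a function of $Z'_v$.

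**Lemma 2.** *Let $(X,Y)$ be a function of $M$. If $(Z',X,Y)$ has a null law for every $k$ and every codebook, then every valid test rejects on $(Z,X,Y)$ with probability at most $\alpha$.*

*Proof.* Choose the bijections independently and uniformly. As $k\to\infty$, the $Z_v$ occupy distinct cells with probability tending to 1. On this event, given $(Z,M)$ and after averaging over codebooks, the $Z'_v$ are independent and uniform in their cells.

Redrawing uniformly within cells replaces the density of $(Z,M)$ by its averages over product cells, which converge to it in $L^1$. So a mixture of null laws converges in total variation to the law of $(Z,X,Y)$. ∎

### A.4 A Least Favorable Null: Proof of Theorem 2(b)

We let each outcome respond to private, noisy copies of its neighbors' attributes. Copies of the same attribute are negatively correlated given that attribute, by exactly enough to be independent unconditionally.

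**Construction.** Put $\kappa(x,x')=\mathbf 1\{x=x'\}/\pi(x)-1$ and $\rho=\min_x\pi(x)/(2\Delta)$. For $\xi=(\xi_1,\dots,\xi_j)$ with $j\le\Delta$, define

$$P(x,\xi)=\pi(x)\prod_i\pi(\xi_i)\Big[1+\rho\sum_i\kappa(x,\xi_i)+\rho^2\sum_{i<i'}\big(\kappa(x,\xi_i)\kappa(x,\xi_{i'})-\kappa(\xi_i,\xi_{i'})\big)\Big].$$

The bracket is at least $1/4$. For any function $a$ we have $\sum_{x'}\pi(x')\kappa(x,x')a(x')=a(x)-E_\pi a$. It follows that $P$ is a probability law with $x\sim\pi$ and $\xi\sim\pi^j$. It also follows that, for $i\ne i'$,

$$E[a(\xi_i)\mid x]=Ta(x):=\rho a(x)+(1-\rho)E_\pi a,$$

$$\operatorname{Cov}\big(a(\xi_i),b(\xi_{i'})\mid x\big)=-\rho^2\operatorname{Cov}_\pi(a,b).\tag{4}$$

Obtain $\psi^*$ by applying $T^{-1}$ to each neighbor argument of $\psi$. This function is symmetric, centered in $y$, and bounded by $(2/\rho)^\Delta$. Take $\delta\le\frac12(\rho/2)^\Delta$ and define a law $R$ in three steps.

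1. Draw all $\eta_{vu}$ independently from $\pi$. Write $\xi_u=(\eta_{vu})_{v\in N(u)}$.
2. Draw $X_u\sim P(\cdot\mid\xi_u)$. Then draw $Z_u$ from its conditional law given $X_u$ in the design.
3. Draw $Y_v$ from $f_0(y\mid Z_v)(1+\delta\psi_v^*(y))$, where $\psi_v^*(y)=\psi^*(y,Z_v,\{\eta_{vu}:u\in N(v)\})$.

Each triple $(Z_v,X_v,Y_v)$ is generated symmetrically from the latent variables on the edges at $v$. Hiding $M_v=(X_v,Y_v)$ therefore produces a law in $H_0$. By Lemma 2, valid tests reject with probability at most $\alpha$ under $R$.

**Second moment.** The pairs $(Z_v,X_v)$ have the same joint law under $R$ and $Q=Q_\delta$. Given $(Z,X)$, the vectors $\xi_u$ are independent. Put $\psi_v(y)=\psi(y,Z_v,\sigma_X(v))$ and $e_v=\psi_v^*-\psi_v$. The definition of $\psi^*$ gives

$$E[e_v(y)\mid Z,X]=0.\tag{5}$$

Let $e'_v$ be computed from a second copy $\xi'$, drawn independently given $(Z,X)$. Let $L=dR/dQ$. Since $\psi_v,e_v,e'_v$ are all centered under $f_0$, summing over the outcomes gives

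$$E_QL^2=E\prod_v(1+\delta^2\gamma_v),\qquad \gamma_v=\sum_y f_0(y\mid Z_v)\frac{e_v(y)e'_v(y)}{1+\delta\psi_v(y)}.\tag{6}$$

Each factor is nonnegative. The $\gamma_v$ are bounded, and they are centered by (5). Each of the independent tuples $(Z_u,X_u,\xi_u,\xi'_u)$ affects at most $\Delta+1$ of them. Bounded differences gives

$$E\exp\Big(t\sum_v\gamma_v\Big)\le e^{C_1nt^2}.\tag{7}$$

Taking $t=\delta^2$ yields $E_QL^2\le e^{C_1n\delta^4}$. The total variation distance between $Q$ and $R$ is at most $(E_QL^2-1)^{1/2}$. Enlarging $C_1$ to cover the restriction on $\delta$ completes the proof. ∎

### A.5 Proof of Theorem 3(a)

Write $\delta=\delta_n$, $Q=Q_\delta$ and $s_n^2=n\binom d2\|\Sigma\|_F^2$. All $n\binom d2$ unordered wedges are open. Put $\Gamma_w=\langle\phi(B_w),\phi(B'_w)\rangle$.

Under $Q_0$ the two branches are i.i.d., so $E_0\Gamma_w^2=\|\Sigma\|_F^2$. Each $\Gamma_w$ is centered in the outcome at either end, and distinct wedges have distinct pairs of ends. Hence the $\Gamma_w$ are orthogonal under $Q_0$.

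**Lemma 3.** *Let $\phi_n$ be uniformly bounded and converge to $\phi$ in $L^2(Q_0)$. Put $\mu=E_Q\phi_n(B)$ and*

$$S^0=\sum_w\langle\phi_n(B_w)-\mu,\ \phi_n(B'_w)-\mu\rangle,$$

*where the sum omits $o(n)$ wedges. Under both $Q$ and $R$, $\operatorname{Var}S^0\sim s_n^2$. Moreover, $S^0/s_n$ converges in law to $N(\beta,1)$ under $Q$ and to $N(0,1)$ under $R$.*

*Proof.* Under $R$, the two branches are independent. By (5), each has the same law as under $Q$. So every summand has mean zero under $R$.

Under $Q$, the branches are i.i.d. given $X_u=x$, with density $1+\delta\psi(b,x)$ relative to their $Q_0$ law. Every summand therefore has mean

$$\sum_x\pi(x)\big\|E_Q[\phi_n(B)\mid X_u=x]-\mu\big\|^2=\delta^2\big\|E_0[\phi_n(B)\phi(B)^\top]\big\|_F^2=\delta^2\big(\|\Sigma\|_F^2+o(1)\big).$$

Thus $E_QS^0/s_n\to\beta$.

Two wedges involve at most four outcomes. Their joint law under $Q$ or $R$ is therefore within $O(\delta)$ of their law under $Q_0$ in total variation. Also $\mu\to E_0\phi(B)=0$. So the covariance of two summands is $E_0\Gamma_w\Gamma_{w'}+o(1)$, uniformly in the pair. It vanishes outside the $O(n)$ pairs with $w\approx w'$. This gives the variance, and normal approximation gives the limits. ∎

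**The limiting second moment.** For $v\ne v'$, (6) gives

$$E[\gamma_v\gamma_{v'}\mid Z,X]=\sum_{y,y'}\frac{f_0(y\mid Z_v)f_0(y'\mid Z_{v'})}{(1+\delta\psi_v(y))(1+\delta\psi_{v'}(y'))}\Big(E[e_v(y)e_{v'}(y')\mid Z,X]\Big)^2.$$

The inner expectation is zero unless $v,v'$ have a common neighbor $u$, which is then unique. Averaging over the copies of all other nodes turns $\psi_v^*(y)$ into $\rho^{-1}\psi((A,y),\eta_{vu})$ plus a term free of $\eta_{vu}$. The same holds at $v'$. By (4), the inner expectation is $-\langle\phi(A,y),\phi(A',y')\rangle$. Hence

$$\delta^4\sum_{\{v,v'\}}E\gamma_v\gamma_{v'}=(1+O(\delta))\,\delta^4s_n^2\longrightarrow\beta^2.$$

Pass to any subsequence along which the bounded quantity $\delta^4\sum_vE\gamma_v^2$ has a limit $a$. The logarithm of the product in (6) is

$$\delta^2\sum_v\gamma_v-\tfrac12\delta^4\sum_v\gamma_v^2+O(n\delta^6).$$

By normal approximation and Chebyshev's inequality, it converges in law to $N(-a/2,\ a+2\beta^2)$. The product is bounded in $L^2$, by (7) with $t=2\delta^2$, so its mean converges too. The limit does not depend on $a$, and we obtain $E_QL^2\to e^{\beta^2}$.

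**The envelope.** Take $\phi_n=\phi$ in Lemma 3 and put $U=S^0/s_n-\beta$. Let $\zeta$ be standard normal, $\Lambda(x)=e^{-\beta x-\beta^2/2}$, and $\Lambda_b=\min(\Lambda,b)$. The function $\Lambda$ is the density of $N(-\beta,1)$ relative to $N(0,1)$, and $E\Lambda(\zeta)^2=e^{\beta^2}$. Therefore

$$E_Q(L-\Lambda_b(U))^2=E_QL^2-2E_R\Lambda_b(U)+E_Q\Lambda_b(U)^2\longrightarrow E\big(\Lambda(\zeta)-\Lambda_b(\zeta)\big)^2.$$

The limit vanishes as $b\to\infty$. So $L$ converges in law to $\Lambda(\zeta)$ under $Q$.

A valid test $\tau$ has $E_Q[\tau L]\le\alpha$. For any $t>0$, it follows that

$$E_Q\tau\le t\alpha+E_Q(1-tL)_+.$$

Choose $t=1/\Lambda(z_\alpha-\beta)$. The last expectation then tends to $\Phi(\beta-z_\alpha)-t\alpha$, which proves the bound. ∎

### A.6 Proof of Theorem 3(b)

Under A1 and A2, the training data are independent of the wedges in $\mathcal W$. Condition on the training data. All branches have the same law, so $\hat\phi(B)$ has a common mean $\mu$. Define $D_w^0$ like $D_w$, with $\mu$ in place of $\bar\phi$, and let $S^0=\sum_wD_w^0$. Expanding the inner products gives

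$$S=S^0-|\mathcal W|\,\|\bar\phi-\mu\|^2.\tag{8}$$

We have $|D_w-D_w^0|\le4\|\bar\phi-\mu\|$. Sums of $O(n)$ bounded, locally dependent terms have variance $O(n)$. Consequently,

$$E\|\bar\phi-\mu\|^2=O(1/n),\qquad E\Big|\hat V-\sum_{w\approx w'}E[D_w^0D_{w'}^0]\Big|=O(\sqrt n),\tag{9}$$

with constants depending only on $d$.

**Validity.** Under $H_0$, Lemma 1 gives $ED_w^0=0$. The sum of expectations in (9) is then $V=\operatorname{Var}S^0$, and $S\le S^0$ by (8).

If $V<n^{0.8}$, Chebyshev's inequality shows that the threshold is exceeded with probability at most $n^{-0.1}/z_\alpha^2$.

If $V\ge n^{0.8}$, then $|\hat V/V-1|\le n^{-0.15}$ except with probability $O(n^{-0.15})$. The normal approximation to $S^0/\sqrt V$ has error $O(n^{-0.2})$.

In both cases the threshold is exceeded with probability at most $\alpha+C_2n^{-0.1}$, for a constant $C_2(d,\alpha)$. Step 4 reduces this to $\alpha$.

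**Power.** Put $\psi_k(j,\mathbf x)=E_0[\psi(Y_v,Z_v,\mathbf x)\mid J_v=j]$. These functions converge to $\psi$ in $L^2(Q_0)$, because the cells shrink and continuous functions are dense. Let $\bar\psi_k(j)$ be the mean of $\psi_k(j,\sigma_X(v))$.

In a basic design, $Z_v\perp\sigma_X(v)$. The population version of $\hat\ell$ is therefore

$$\frac{1+\delta\psi_k(j,\mathbf x)}{1+\delta\bar\psi_k(j)}=1+\delta\big(\psi_k(j,\mathbf x)-\bar\psi_k(j)\big)+O(\delta^2).$$

The empirical frequencies have maximum error $O_P(n^{-3/8})$. On the retained values of $j$, the error of $\hat\ell$ is thus $O_P(k^2n^{-3/8})=o_P(\delta)$. The discarded values have total probability $O_P(1/k)$.

Terms that do not depend on $\mathbf x$ cancel in (1). Before rescaling, $\hat\phi/\delta$ is therefore bounded by a constant with probability tending to 1, and it converges in probability to $\phi$ in $L^2(Q_0)$. Since $\phi\neq0$, the rescaling in Step 2 differs from division by $\delta$ by a factor bounded above and away from zero.

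The ratio $S/\sqrt{\hat V}$ is scale invariant. Apply Lemma 3 conditionally on the training data, along almost surely convergent subsequences. The means $ED^0_w=O(\delta^2)$ contribute only $O(1)$ to the sum in (9). So (8) and (9) show that $S/\sqrt{\hat V}$ converges in law to $N(\beta,1)$, and that $\hat V$ is of order $n$. The floor $n^{0.9}$ is inactive with probability tending to 1, and the probability in Step 4 tends to 1. The power therefore tends to $\Phi(\beta-z_\alpha)$. ∎

### A.7 Proof of Theorem 4

(a) Use the alternative's pairs $(Z_v,X_v)$ as the latent node variables. From these, node $v$ can draw $Y_v$ and hide $M_v=(X_v,Y_v)$ in $Z'_v$. The resulting law belongs to the enlarged null, so Lemma 2 applies.

(b) Work modulo 2 and put $U_v=\sum_{u\in N(v)}X_u$. The hypothesis says that the adjacency matrix is its own inverse. Hence the $U_v$ are i.i.d. fair bits and $X_u=\sum_{v\in N(u)}U_v$.

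Hide the i.i.d. labels $M_v=(U_v,\varepsilon_v)$. For each codebook, $Z'$ is i.i.d., $X_u$ is a function of $\sigma_{Z'}(u)$, and $Y_v=U_v+\varepsilon_v$ is a function of $Z'_v$. This is a null law, so Lemma 2 applies.

(c) Suppose all neighborhoods differ. Write any alternative as $(X_v,Y_v)=r(\sigma_Z(v),U_v)$, with $r$ measurable and $U_v$ i.i.d. uniform. Cut $[0,1]$ into $k$ equal cells, and draw a table with one independent uniform entry for each multiset of cells. Replace $U_v$ by the entry for the cells of $\sigma_Z(v)$.

For each fixed table, $X_v$ and $Y_v$ are functions of $\sigma_Z(v)$, so the law is null. Except with probability at most $n^2/k$, all $Z_v$ lie in different cells, and then different nodes read different entries. The mixture over tables thus converges in total variation to the alternative, and the power is at most $\alpha$.

Now suppose $N(v)=N(v')$ for some $v\ne v'$. Code the attribute values by real numbers, and let $s$ be the sign of $(X_v-X_{v'})(Y_v-Y_{v'})$. Under the null, exchanging $X_v$ and $X_{v'}$ preserves the law, so $Es=0$. The test that rejects with probability $\alpha(1+s)$ has level $\alpha$. Its power is $3\alpha/2$ when $X$ consists of i.i.d. fair bits and $Y=X$. ∎
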